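# How Much Can Restarts Correct? A Minimum-Distance Law for Masked Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarting, churning and random remasking let a masked diffusion sampler repair mistakes made by parallel decoding, but every repair can cause a new mistake. We determine the optimal order of this tradeoff for samplers that mask and unmask coordinates independently, with probabilities that depend only on the step. The denoiser is exact on all states consistent with the data and may be optimized on the others. Let the data be $n$ independent copies of a mixture of product distributions whose supports have minimum Hamming distance $d\ge2$. With $K$ steps and $R-1$ injections of forward noise, the smallest achievable total variation error is
$$\Theta\Big(\min\Big\{1,\ \frac{n}{K R^{\,d-2}}\Big\}\Big),$$
with constants depending only on the mixture. Stochasticity therefore reduces the number of steps needed for small constant error from $\Theta(n)$ to $\Theta(n^{1/(d-1)})$, and no schedule in this class does better. For an arbitrary non-product distribution, the same law with $n=1$ governs the hardest infilling prompt, where $d$ is the smallest number of blanks that can be conditionally dependent.

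## 1 Introduction

A masked diffusion model generates quickly by writing several tokens from one network evaluation. These tokens are drawn independently, so they can contradict one another even when the network is perfect. The standard sampler never revisits them.

Yuan, Jeong and Aghazadeh [1] study stochasticity as a remedy. They bound the contraction of sampling errors and propose Discrete Churn and Restart Sampling (DCRS), which alternates Discrete Probability Flow (DPF) steps with forward noise. They report up to tenfold savings on images, diminishing returns from repeated restarts, and no gain from random remasking on text without nucleus sampling. They also suggest that restarts help with parallel decoding errors. Their analysis does not say how large this benefit can be, or which data allow it.

We answer these questions for masking corruption. The governing quantity is the minimum distance of the data, viewed as an error-correcting code. Masking one wrong token can repair a sequence, whereas damaging a correct sequence requires at least $d$ masks at once. An optimal schedule exploits this gap, and we prove that nothing more is available.

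Our contributions, all within the sampler class of Section 2, are the following.

- **A lower bound for every schedule.** On $n$ copies of a separated mixture of distance $d$, the error is $\Omega(\min\{1,n/(KR^{d-2})\})$, however the denoiser behaves on inconsistent states.
- **A matching sampler.** Restarts of decreasing size attain the bound. For uniform distributions on linear codes, a nearest-codeword denoiser suffices. For general mixtures we prove that a suitably calibrated denoiser exists.
- **A characterization.** Stochasticity improves the order of convergence on every infilling prompt exactly when the non-product target is a mixture of product distributions at distance at least three.

## 2 Background

**Exact denoisers.** Let $\nu$ be a distribution on sequences over a finite alphabet $\mathcal S$ of size $S$. A *state* $z$ is a sequence in which some coordinates are masked and the rest are visible. It is *consistent* if some point of $\operatorname{supp}\nu$ agrees with its visible symbols. A sequence is *valid* if it lies in $\operatorname{supp}\nu$.

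A denoiser gives a distribution $f_k^i(\cdot\mid z)$ on $\mathcal S$ for each step $k$, state $z$ and masked coordinate $i$. It is *exact* if
$$f_k^i(\cdot\mid z)=\nu(x_i=\cdot\mid z)\qquad\text{for every consistent }z.$$
The forward process never produces an inconsistent state, so the training loss does not constrain the denoiser there. We leave those values free.

**Adjusting stochasticity.** A sampler starts from the fully masked state $Z_0$ and follows a fixed schedule $(u_k,\sigma_k)$. At step $k$, independently across coordinates:

- a masked coordinate $i$ is written with probability $u_k$, using a draw from $f_k^i(\cdot\mid Z_{k-1})$;
- a visible coordinate is masked with probability $\sigma_k$.

The final step has $u=1$ and $\sigma=0$. Cutting the schedule after each step with $\sigma_k>0$ divides it into *passes*. A sampler with $R$ passes injects noise $R-1$ times.

DPF sampling is the case $R=1$. A DPF step with write probability $u$, followed by forward noise that masks with probability $p$, is the single step $(u(1-p),p)$. The class thus contains DCRS with Euler or closed-form steps, for any restart windows and churn parameter. It also contains ReMDM [2] with any remasking rate that depends only on time.

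We write $\mathcal E(\nu;K,R)$ for the infimum of the total variation distance between $\nu$ and the output law. The infimum is over all exact denoisers and all schedules with at most $K$ steps and at most $R$ passes.

**Separated mixtures.** A *box* is a product of subsets of $\mathcal S$. A distribution on $\mathcal S^D$ is a *separated mixture of distance $d\ge2$* if
$$\mu=\sum_B w_B\,\mu_B ,$$
where there are at least two terms, each $w_B>0$, each $\mu_B$ is a product distribution whose support is the box $B$, and the least Hamming distance between points of different boxes is $d$. Any distribution supported on a code of minimum distance $d\geq 2$ is an example, with arbitrary weights.

We model a long sequence by $\mu^{\otimes n}$ and call its $n$ factors *blocks*. Constants $c,C>0$ depend only on $\mu$ unless stated otherwise.

## 3 Quantifying Error Correction

### 3.1 The Minimum-Distance Law

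Consider a restart that masks a small fraction $p$ of the tokens and rewrites them in $K/R$ steps. It repairs a given wrong token with probability about $p$. It creates an error only if $d$ coordinates of a block are masked and two of them are written together, which has probability about $p^dR/K$. The two effects balance at error $p^{d-1}R/K$. Reaching the balance takes about $1/p$ restarts, which suggests $p\approx1/R$. Our main theorem shows that this heuristic gives the optimal order.

**Theorem 3.1 (Minimum-Distance Law).** *Let $\mu$ be a separated mixture of distance $d\ge2$. For all $n\ge1$ and $1\le R\le K$,*
$$c\,\min\Big\{1,\frac{n}{KR^{d-2}}\Big\}\ \le\ \mathcal E(\mu^{\otimes n};K,R)\ \le\ C\,\frac{n}{KR^{d-2}} .$$

For an error tolerance $\varepsilon<c$, DPF needs $\Theta(n/\varepsilon)$ steps. Using $R$ passes saves a factor $\Theta(R^{d-2})$, until $R$ reaches the order of $(n/\varepsilon)^{1/(d-1)}$. At that point noise is injected on a constant fraction of the steps, and the step count $\Theta((n/\varepsilon)^{1/(d-1)})$ is optimal.

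In particular, a bounded number of restarts can only improve the constant. When $d=2$, the same is true of any number of restarts. The lower bound allows the denoiser to coordinate different blocks on inconsistent states. The proofs are in Appendices A.1 and A.2.

A global contraction coefficient, as used in [1], does not detect this repair. An exact restart of size $p$ moves each $\mu_B$ by $O(p^d)$, so its Dobrushin coefficient is $1-O(p^d)$. We instead show contraction at a rate of order $p$ *modulo the mixture weights*, and correct the weights separately.

### 3.2 Arbitrary Distributions

Separated mixtures may seem special, but they arise necessarily. Call a consistent state $z$ a *prompt*, and let $\mu(\cdot\mid z)$ be the conditional law of its masked coordinates. For non-product $\mu$, let $d(\mu)\ge2$ be the least number of masks in a prompt whose conditional law is not a product.

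**Lemma 3.2 (Structure).** *A separated mixture of distance $d$ has $d(\mu)=d$. Conversely, every non-product $\mu$ with $d(\mu)\ge3$ is a separated mixture.*

**Theorem 3.3 (Law for Infilling).** *For every non-product distribution $\mu$ on $\mathcal S^D$ and all $1\le R\le K$,*
$$\frac{c}{KR^{d(\mu)-2}}\ \le\ \max_{\text{prompts }z}\ \mathcal E\big(\mu(\cdot\mid z);K,R\big)\ \le\ \frac{C}{KR^{d(\mu)-2}} .$$

Every non-product distribution of full support has $d(\mu)=2$. For such a distribution there is a prompt on which no schedule beats order $1/K$. Both statements are proved in Appendix A.3.

## 4 Annealed Restart Sampling

The upper bound is attained by a DCRS schedule with shrinking restart windows. Let $\mathsf P(p,m)$ denote the following pass. Mask each coordinate with probability $p$, then run $m$ steps with $u=\frac1m,\frac1{m-1},\dots,1$. Each masked coordinate is thereby written at an independent uniform step.

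**Schedule.** The constants $a,p,J,\kappa,R_0$ below are chosen from $\mu$ in Appendix A.2. If $d=2$ or $R<R_0$, run the single pass $\mathsf P(1,K)$. Otherwise put $N=\lfloor R/8\rfloor$ and run:

1. *Generation:* $\mathsf P(1,\lfloor K/4\rfloor)$.
2. *Calibration:* $\mathsf P(p,m)$ with $m=\lfloor\kappa K\rfloor$.
3. *Annealing:* for $j=J,\dots,N$, the pass $\mathsf P(p_j,m_j)$ with
$$p_j=\frac aj,\qquad m_j=\Big\lceil \frac KR+\frac K{j^{3/2}}\Big\rceil .$$

We take $\kappa\le1/4$ and $J\ge65$. Annealing then uses at most $N+NK/R+2K/\sqrt{J-1}\le K/2$ steps, so the budgets $K$ and $R$ are respected.

**Denoising inconsistent states.** The *nearest-support denoiser* $f^\circ$ restricts $\mu$ to the support points having the fewest disagreements with the visible symbols, and returns the marginals of this restriction. It is exact. By Bayes' rule, it is also the limit of the true posterior when the data are perturbed by vanishing independent uniform noise.

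**Proposition 4.1 (Nearest-Support Denoising).** *Let $\mu$ be a separated mixture of distance $d$. Apply $f^\circ$ to each block of $\mu^{\otimes n}$ with the schedule above. The output is invalid with probability at most $Cn/(KR^{d-2})$. If $\mu$ is uniform on a linear code, the same bound holds in total variation.*

**Calibrating the weights.** For a general mixture, our bound on the error in the box weights under $f^\circ$ is only $O(1/K)$. The calibration pass removes this error. It deliberately creates slightly more contradictions than the other passes do, and the denoiser resolves them with a bias toward underweighted boxes. A fixed-point argument shows that suitable biases exist. The resulting denoiser depends on $K$ and $R$, and differs from $f^\circ$ only on inconsistent states.

## 5 Examples

The table gives the optimal number of steps for small constant error, as $n\to\infty$, when each block is uniform on the stated code. All upper bounds use $f^\circ$.

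| Block | $d$ | DPF | Best stochastic schedule |
|---|---|---|---|
| Repeated pair, or one parity check | 2 | $\Theta(n)$ | $\Theta(n)$ |
| Hamming $[7,4]$ code | 3 | $\Theta(n)$ | $\Theta(n^{1/2})$ |
| Extended Golay code | 8 | $\Theta(n)$ | $\Theta(n^{1/7})$ |
| Symbol repeated $L\ge 2$ times, $L$ fixed | $L$ | $\Theta(n)$ | $\Theta(n^{1/(L-1)})$ |

The speedup from restarts is therefore unbounded. It also occurs for targets with a unique exact denoiser. Fix $n$ and the step budgets, and perturb the data by uniform noise. As the noise vanishes, the output laws converge to those under $f^\circ$, uniformly over schedules. Hence the same gaps hold for sufficiently close full-support targets.

## 6 Related Work

**Schedules without remasking.** Lavenant and Zanella [6], Chen, Cong and Li [7], and Secchi and Zanella [8] characterize factorization error and optimize unmasking schedules. The last of these finds error of order length divided by steps for locally dependent data. These works concern a single pass, and the $1/K$ rate at $R=1$ is familiar from them.

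**Limits of remasking.** The closest lower bound is due to Feng et al. [3]. They construct a hidden Markov model that needs linearly many steps for low sequence error, even with ReMDM. Theorem 3.1 shows that, among repeated separated mixtures, this linear barrier holds exactly when $d=2$, and it gives the correct exponent for every other $d$. Zhang et al. [4] show, under a support-violation assumption, that finitely many remasking steps cannot guarantee vanishing reverse KL divergence. We obtain matching rates in both steps and restarts.

**Benefits of stochasticity.** Restart sampling originates in continuous diffusion [12]. Zhou, Wu and Zanette [5] bound a random remasking step by a contraction term and a denoising error. Jiang, Haghtalab and Chen [9] show that designed remasking policies increase expressive power. Dmitriev, Huang and Wei [10] prove adaptive guarantees for uniform and remasking models. Liang, Shroff and Liang [11] accelerate uniform diffusion with Gibbs correctors and list the masked case as a future direction.

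**Tools.** That a code of distance $d$ survives $d-1$ erasures is classical. We remove memory from a sampler by conditioning on its current state, following Gyöngy's mimicking idea [13]. Calibration uses the Poincaré–Miranda theorem [14].

## 7 Conclusion

On repeated separated mixtures, optimally scheduled masked diffusion with $R$ passes improves on DPF by a factor of order $R^{d-2}$, and by no more. The rate is set by the distance between the modes of the data.

The results have several limits. The constants depend on the block distribution and can be very large. The calibrated denoiser is shown to exist, but we give no way to learn it. For $d(\mu)=2$ outside the class of separated mixtures, our lower bound uses a prompt. We do not treat model error, other corruption processes, higher-order solvers, fixed-size masks or confidence-based remasking.

## Appendix A: Theoretical Results

The *pattern* of a run records when each coordinate is masked and written. Patterns are independent across coordinates and can be drawn before any symbols. A *tie* is a step that writes at least two coordinates of a block.

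### A.1 The Lower Bound

Fix support points $x,x'$ in different boxes at distance $d$. Let $A$ be the set on which they differ, fix distinct $i,i'\in A$, and put $\lambda=\min\{\mu(x),\mu(x')\}$.

A block state is a *conflict* if it shows $x$ outside $A$, shows $x_i$ at $i$, and shows $x'_{i'}$ at $i'$. A conflict is inconsistent. Indeed, a support point agreeing with it would be within distance $d-1$ of both $x$ and $x'$, and so would lie in both boxes.

At any block state consistent with $x$, the exact denoiser gives each symbol of $x$ probability at least $\lambda$. The same holds for $x'$.

**Lemma A.1 (Counting Ties).** *Let $\omega_k\ge0$ be weights of total $w$ on at most $K$ steps, divided into at most $R$ intervals. Let $t_k$ be the sum of $\omega_l$ over the steps $l\ge k$ in the interval of $k$. For $d\ge2$,*
$$\sum_k\omega_k^2\,t_k^{d-2}\ \ge\ \frac{4w^d}{d^2KR^{d-2}} .$$

*Proof.* On an interval of total weight $F$,
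$$\sum_k\omega_kt_k^{d/2-1}\ge\int_0^Ft^{d/2-1}\,dt=\tfrac2dF^{d/2}.$$
By convexity, the sum over all intervals is at least $\frac2dw^{d/2}R^{1-d/2}$. Square this and apply Cauchy–Schwarz over the steps. ∎

**Proof of the lower bound in Theorem 3.1.** Fix a sampler and let $\Delta$ be its error. Let $\epsilon>0$ be a sufficiently small constant depending on $\mu$. We may assume $\Delta\le\epsilon$.

Let $\alpha_k$ be the probability that a given coordinate is visible in $Z_k$, and let $g_k=\prod_{l>k}(1-\sigma_l)$. The probability that the coordinate's last write comes after step $k$ is
$$h_k=1-\alpha_kg_k .$$
This equals $1$ at the start and $0$ at the end. Let $s+1$ be the first step with $h_{s+1}\le\epsilon$.

**Step 1: We have $\alpha_s>\sqrt\epsilon$.** Suppose otherwise. Writing $H_2$ for binary entropy,
$$H(Z_s)\le n\eta,\qquad \eta:=D\big(H_2(\sqrt\epsilon)+\sqrt\epsilon\log S\big).$$
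Couple $W\sim\mu^{\otimes n}$ with the run so that $W$ differs from the output with probability $\Delta$. The blocks $W_b$ are independent, so
$$\sum_bI(W_b;Z_s)\le I(W;Z_s)\le n\eta .$$
Choose $b$ with $I(W_b;Z_s)\le\eta$. By Pinsker's inequality, the law of $W_b$ given $Z_s$ is on average within $\sqrt{\eta/2}$ of $\mu$.

Block $b$ of $Z_{s+1}$ differs from $W_b$ with probability at most $\Delta+Dh_{s+1}\le(D+1)\epsilon$. Given $Z_s$, that block has a product law. Hence $\mu$ is within $\sqrt{\eta/2}+(D+1)\epsilon$ of a product law on the alphabet extended by the mask. This is impossible for small $\epsilon$, because product laws form a closed set that excludes $\mu$.

**Step 2: Many blocks are ready at time $s$.** Since $\alpha_s\sigma_{s+1}\le1-\alpha_{s+1}\le\epsilon$, Step 1 gives $\sigma_{s+1}\le\sqrt\epsilon$. Therefore $g_s\ge1-2\sqrt\epsilon$, and we may assume $g_s^D\ge1/2$. Also
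$$\epsilon<h_s\le(1-\alpha_s)+(1-g_s).$$

- *Case I: $1-\alpha_s<\epsilon/2$.* Then $1-g_s>\epsilon/2$ and $h_s\le3\sqrt\epsilon$. Call a block *ready* if it equals $x$ in $Z_s$. Comparing with the output, each block is ready with probability at least $\lambda-\Delta-Dh_s\ge\lambda/2$.
- *Case II: $1-\alpha_s\ge\epsilon/2$.* Call a block *ready* if it is fully masked in $Z_s$. This has probability at least $(\epsilon/2)^D$.

In both cases the expected fraction of ready blocks is at least a constant $c_1>0$. So with probability at least $c_1/2$, at least $c_1n/2$ blocks are ready.

**Step 3: A ready block develops a conflict.** Run one ready block by itself from time $s$, using the exact denoiser of $\mu$ while the block is consistent. We claim that it reaches a conflict with probability at least
$$\beta:=\frac{c}{KR^{d-2}} .$$

In Case I, let $\omega_k$ be the probability that a coordinate visible at time $s$ is next written at step $k$. These weights sum to $1-g_s>\epsilon/2$. Define $t_k$ using the passes as intervals. For each $k>s$, consider the patterns in which:

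- no coordinate outside $A$ is masked after time $s$;
- $i$ and $i'$ are next written at step $k$;
- every other coordinate of $A$ is next written at a step $l\ge k$ in the pass of $k$.

These events are disjoint in $k$ and have probability at least $\frac12\omega_k^2t_k^{d-2}$. Within a pass, masking occurs only in the last step. So on the $k$-th event, the block state before step $k$ is $x$ with exactly $A$ masked. Step $k$ then creates a conflict with probability at least $\lambda^2$. Lemma A.1 proves the claim.

In Case II, let $\omega_k$ be the probability that a coordinate masked at time $s$ is next written at step $k$ and never masked again. These weights sum to at least $g_s\ge1/2$. Choose $k_1$ with $\sum_{k\le k_1}\omega_k\ge1/4$ and $\sum_{k\ge k_1}\omega_k\ge1/4$. For each $k\ge k_1$, consider the patterns in which every coordinate is written exactly once after time $s$, and:

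- coordinates outside $A$ are written by step $k_1$;
- $i$ and $i'$ are written at step $k$;
- the rest of $A$ is written at steps $l\ge k$.

These events are disjoint and have probability at least $4^{-D}\omega_k^2(\sum_{l\ge k}\omega_l)^{d-2}$. All of $A$ remains masked before step $k$. So with probability at least $\lambda^D$, the writes outside $A$ follow $x$, and $i,i'$ receive $x_i,x'_{i'}$. Lemma A.1, applied to the single interval $k\ge k_1$, gives conflict probability at least $c/K\ge\beta$.

**Step 4: Conflicts survive.** While the whole state is consistent, an exact denoiser for $\mu^{\otimes n}$ acts separately on each block. Given $Z_s$, the sampler can therefore be coupled to independent runs of the blocks, up to and including the first inconsistent state. By Steps 2 and 3, some $Z_k$ with $k\ge s$ is inconsistent with probability at least
$$\tfrac{c_1}2\big(1-e^{-\beta c_1n/2}\big).$$
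At the first such time, choose an inconsistent block. With conditional probability at least $g_s^D\ge1/2$, none of its visible symbols is ever masked again, and then the output is invalid. Thus $\Delta\ge c\min\{1,n\beta\}$. ∎

### A.2 The Upper Bound

It suffices to treat $n=1$. Applying an exact denoiser blockwise is exact for $\mu^{\otimes n}$ and multiplies the error by at most $n$.

We use two facts about a pass with an exact denoiser. First, given a pattern with no tie, the pass preserves $\mu$, by the chain rule. Second, given a pattern with fewer than $d$ masks, it preserves each $\mu_B$, because the masked state is consistent with only one box. Consequently, the kernel $Q$ of $\mathsf P(p,m)$ satisfies
$$\|\mu Q-\mu\|_1\le Cp^d/m,\qquad \|\mu_BQ-\mu_B\|_1\le Cp^d. \tag{1}$$

The first fact also shows that $\mathsf P(1,K)$ has error at most $\binom D2/K$. This settles the cases $d=2$ and $R<R_0$. From now on $d\ge3$, and $R_0$ is large enough that $N\ge J^2$ and $m\ge2D$.

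Let $U$ be the linear span of the $\mu_B$, and let $\operatorname{dist}(\xi,U)$ denote $\ell_1$ distance to $U$.

**Lemma A.2 (Contraction Modulo Weights).** *There is a constant $a\ge1$ such that the following holds for all sufficiently large $J$. Use any exact denoiser that equals $f^\circ$ in the annealing passes $j\ge J^2$. Then the output law $q$ satisfies*
$$\operatorname{dist}(q,U)\le \frac{C'}{KR^{d-2}},$$
*where $C'$ depends only on $\mu,p,J,\kappa$.*

*Proof.* Let $q_j$ be the law after annealing pass $j$. Markov kernels do not increase $\ell_1$ distance, so (1) gives
$$\|q_j-\mu\|_1\le \frac CK+\frac Cm+\frac CK\sum_{l\ge J}l^{3/2-d}\le\frac{C'}K. \tag{2}$$

Let $G$ be the kernel that masks one uniformly chosen coordinate and refills it with $f^\circ$. From an invalid sequence, $G$ moves closer to the support with positive probability. Each box is a closed, irreducible, aperiodic class with stationary law $\mu_B$. So the map induced by $G$ on the quotient by $U$ has powers tending to zero. It follows that the seminorm
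$$\|\xi\|_*=\sum_{t\ge0}\operatorname{dist}(\xi G^t,U)$$
is finite and equivalent to $\operatorname{dist}(\xi,U)$. Moreover, for some $\gamma>0$,
$$\|\xi G\|_*=\|\xi\|_*-\operatorname{dist}(\xi,U)\le(1-\gamma)\|\xi\|_* .$$

For $j\ge J^2$, the kernel of pass $j$ is
$$Q=(1-Dp_j)I+Dp_jG+O(p_j^2)$$
in $\ell_1$ operator norm. Write $q_{j-1}=v+r$ with $v\in U$ and $\|r\|_1=\operatorname{dist}(q_{j-1},U)$. Put $e_j=\|q_j\|_*$. When $Dp_j\le1$,
$$\|rQ\|_*\le(1-D\gamma p_j+Cp_j^2)\,e_{j-1}.$$

Next, $v-\mu\in U$ and $\|v-\mu\|_1\le2\|q_{j-1}-\mu\|_1$. The $\mu_B$ have disjoint supports, so (1) and (2) yield
$$\|vQ\|_*\le C\|vQ-v\|_1\le C'p_j^d\Big(\frac1{m_j}+\frac1K\Big).$$

Take $a=\max\{1,2d/(D\gamma)\}$ and $J$ large. Since $m_j\ge K/R$,
$$e_j\le\Big(1-\frac dj\Big)e_{j-1}+\frac{C'R}{Kj^d}.$$
As $1-d/j\le(1-1/j)^d$, this gives $j^de_j\le(j-1)^de_{j-1}+C'R/K$. Sum over $J^2\le j\le N$, using (2) for the initial term. The result is $N^de_N\le C'NR/K$, and $N=\lfloor R/8\rfloor$ finishes the proof. ∎

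**Proof of Proposition 4.1.** Elements of $U$ vanish off the support, so the invalid mass is at most $\operatorname{dist}(q,U)$. For a linear code, the sampler commutes with translation by codewords. Hence $q$ is constant on the code, and its total variation error equals its invalid mass. ∎

**Lemma A.3 (Calibration).** *The constants $p,J,\kappa,R_0$ can be chosen so that the following holds for $K\ge R\ge R_0$. Some denoiser allowed in Lemma A.2 gives $q(B)=w_B$ for all boxes but at most one.*

*Proof.* All constants in this proof are independent of $p,J,\kappa$. We take $p\le1/2$.

**Step 1: A tree of biases.** Take a minimum spanning tree $\mathcal T$ on the boxes, with Hamming distance as edge length, and choose a root. For an edge $e$ of length $\ell_e$, let $\Gamma_e$ be the union of the boxes that $e$ separates from the root. By the cut property of minimum spanning trees, support points on opposite sides of this cut are at distance at least $\ell_e$. Fix $\theta\in[\frac14,\frac34]^{\mathcal T}$.

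**Step 2: An auxiliary sampler with memory.** Start from an exact sample of $\mu$ and run the calibration and annealing passes. Use the exact marginals at consistent states, and use $f^\circ$ in passes $j\ge J^2$.

Suppose the first tie of the calibration pass involves exactly two coordinates $i<i'$, and let $z$ be the state just before it. Generate these two symbols by drawing independent support points $X,X'$ from $\mu$ conditioned on $z$, and writing $X_i$ and $X'_{i'}$.

If the new state is inconsistent, choose a *target* $Y\in\{X,X'\}$. When the boxes of $X$ and $X'$ are the endpoints of a tree edge $e$, choose the point in $\Gamma_e$ with probability $\theta_e$. Otherwise use a fair coin. At every inconsistent state before pass $J^2$, write the symbols of $Y$, or a fixed symbol if there is no target.

**Step 3: Removing the memory.** Define a denoiser $f^\theta$ as follows. At an inconsistent state $z$ in the passes that use memory, $f_k^{\theta,i}(\cdot\mid z)$ is the conditional law, given $Z_{k-1}=z$, of the symbol the auxiliary sampler would write at $i$. If $z$ has probability zero, use the fixed symbol. Everywhere else use $f^\circ$.

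The set of states with positive probability does not depend on $\theta$. Hence the output law $q^\theta$ of the full schedule under $f^\theta$ is continuous in $\theta$.

Apply one step of $f^\theta$ to the auxiliary law at time $k-1$. The result differs from the auxiliary law at time $k$ by at most the probability that the auxiliary state is inconsistent and step $k$ is a tie. We sum these discrepancies.

- In the calibration pass this event requires an earlier tie, so the sum is $O(1/m^2)$.
- In passes $J\le j<J^2$ the sum is at most $C\sum_jp_j^2/m_j=O(J/K)$.
- Later passes use the same kernel in both samplers.

The generation pass adds $O(1/K)$. By telescoping, $q^\theta$ is within $O(1/m^2+J/K)$ of the auxiliary output law.

**Step 4: The outcome of one tie.** Condition on the pattern of the calibration pass. If it has no tie, the auxiliary output is within $O(1/K)$ of $\mu$, by (1). Patterns in which more than one pair of write times coincide have total probability $O(1/m^2)$.

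Classify the remaining patterns by the tied pair $\{i,i'\}$ and the set $A$ of coordinates masked in $z$. Each class has probability between $cp^{|A|}/m$ and $p^{|A|}/m$. For the lower bound, mask exactly $A$, write $i,i'$ first, and write the others at distinct later steps. Given the pattern, $z$ is a sample of $\mu$ with $A$ masked.

If the tie leaves the state consistent, the pass ends at a valid sequence, which we also call $Y$. Otherwise it ends at an invalid sequence that differs from the target $Y$ in exactly one coordinate.

We claim that the final output lies in the box of $Y$ with probability $1-O(1/J)$. Outside an event of probability
$$C\sum_{j\ge J}p_j^2+D\prod_{J\le j<J^2}(1-p_j)=O(1/J),$$
every annealing pass masks at most one coordinate, and every coordinate is masked before pass $J^2$. Single masks never move a valid sequence out of its box.

For the invalid sequence, masking a correct coordinate leaves the state inconsistent. Indeed, a support point agreeing with that state is within distance $2<d$ of $Y$, and so lies in the box of $Y$. That box would then contain the invalid sequence itself. The sampler therefore restores the symbol of $Y$. Once the wrong coordinate is masked, the sequence enters the box of $Y$. This proves the claim.

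**Step 5: The flow across a cut.** Fix a tree edge $e$ with endpoints $B,B'$. In all cases $Y$ agrees with the visible symbols of $z$.

If $|A|<\ell_e$, all support points agreeing with $z$ lie on one side of the cut. Hence $\Pr(Y\in\Gamma_e\mid z)=\mu(\Gamma_e\mid z)$.

If $|A|=\ell_e$, two such points on opposite sides differ at every coordinate of $A$. So when $X,X'$ are on the same side, $Y$ is on that side too, since it shares a symbol on $A$ with one of them. When they are on opposite sides, the tie is inconsistent and the coin decides. The only tree edge crossing the cut is $e$, and therefore
$$\Pr(Y\in\Gamma_e\mid z)=\mu(\Gamma_e\mid z)+(2\theta_e-1)\,\mu(B\mid z)\,\mu(B'\mid z).$$
The product $\mu(B\mid z)\mu(B'\mid z)$ has positive expectation when $A$ is the disagreement set of a closest pair of points in $B$ and $B'$.

Classes with $|A|>\ell_e$ have total probability $O(p^{\ell_e+1}/m)$. Combining this with Steps 3 and 4 and $m\le\kappa K$,
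$$m\big(q^\theta(\Gamma_e)-\mu(\Gamma_e)\big)=(2\theta_e-1)\,c_e\,p^{\ell_e}+O\Big(p^{\ell_e+1}+\frac1J+J\kappa+\frac1m\Big),$$
uniformly in $\theta$, where $c_e\ge c$.

**Step 6: Choosing the biases.** Choose $p$ small, then $J$ large, then $\kappa$ small, and finally $R_0$ large, which forces $m$ to be large. For every edge $e$, the last display is then negative when $\theta_e=\frac14$ and positive when $\theta_e=\frac34$, whatever the other coordinates of $\theta$ are.

The Poincaré–Miranda theorem [14] states that a continuous map from a cube in $\mathbb R^r$ to $\mathbb R^r$ has a zero if each component has opposite signs on the corresponding two faces. Hence some $\theta$ satisfies $q^\theta(\Gamma_e)=\mu(\Gamma_e)$ for all $e$. For a non-root box, subtracting the equations of its child edges from that of its parent edge gives $q^\theta(B)=w_B$. ∎

**Proof of the upper bound in Theorem 3.1.** Take the denoiser of Lemma A.3, and write
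$$q=\sum_Bv_B\mu_B+r,\qquad\|r\|_1=\operatorname{dist}(q,U).$$
For each non-root box, $v_B-w_B=-r(B)$. Since $q$ and $\mu$ both have mass one, $|v_B-w_B|\le2\|r\|_1$ at the root. Thus $\|q-\mu\|_1\le4\|r\|_1$, and Lemma A.2 completes the proof. ∎

### A.3 Arbitrary Distributions

**Proof of Lemma 3.2.** In a separated mixture, a prompt with fewer than $d$ masks is consistent with only one box, so its conditional law is a product. Now take $x,x',A,i,i'$ as in Appendix A.1, and mask $A$ in $x$. The symbols $x_i$ and $x'_{i'}$ are each possible but cannot occur together. Hence $d(\mu)=d$.

Conversely, suppose $d(\mu)\ge3$. Join support points at Hamming distance one. Let $x,y$ be adjacent points differing at $l$. For every $i$, the conditional law of coordinate $i$ given the others is the same at $x$ and at $y$. This is immediate for $i=l$. For $i\ne l$, it holds because coordinates $i$ and $l$ are independent given the rest.

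On a connected component $B$, these conditional laws are therefore fixed distributions $\mu_B^i$. Changing one coordinate at a time shows that $B=\prod_i\operatorname{supp}\mu_B^i$. The ratio $\mu(x)/\prod_i\mu_B^i(x_i)$ agrees at adjacent points, so it is constant on $B$. Thus $\mu$ is a mixture of product distributions on its components. There are at least two components because $\mu$ is not a product, and distinct components are at distance at least two. ∎

**Proof of Theorem 3.3.** Suppose first that $d(\mu)\ge3$. The lower bound follows from Lemma 3.2 and Theorem 3.1, applied to the fully masked prompt. Each of the finitely many conditional laws $\nu$ is either a product, which is sampled exactly in one step, or has $d(\nu)\ge d(\mu)$. The same two results then give the upper bound.

Now suppose $d(\mu)=2$. A single pass gives the upper bound. For the lower bound, choose a prompt whose conditional law $\nu$ is a non-product law on two coordinates, with marginals $\nu_1,\nu_2$.

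The two last-write times are independent and identically distributed on at most $K$ values, so they coincide with probability $t\ge1/K$. On that event the output has law $\nu_1\otimes\nu_2$. If this law puts mass outside $\operatorname{supp}\nu$, the error is at least $ct$.

Otherwise $\operatorname{supp}\nu$ is a rectangle, and every reachable state is consistent. When the last-write times differ, the later coordinate is drawn from its exact conditional law given the final value of the earlier one. Hence the output law satisfies
$$\frac{q(x)}{\nu(x)}=\phi(x_1)+\psi(x_2)+t\rho(x),\qquad\rho(x)=\frac{\nu_1(x_1)\nu_2(x_2)}{\nu(x)},$$
for some functions $\phi,\psi$.

The function $\rho$ is not a sum of one-variable functions. If it were, it would have the same mean under $\nu$ and under $\nu_1\otimes\nu_2$, and so
$$\mathbb E_\nu\rho^2=\mathbb E_{\nu_1\otimes\nu_2}\rho=\mathbb E_\nu\rho=1 .$$
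This would force $\rho\equiv1$, making $\nu$ a product. So $\rho$ has distance $\delta>0$ in $L^1(\nu)$ from the finite-dimensional space of such sums. It follows that $\|q-\nu\|_1\ge t\delta\ge\delta/K$. ∎
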